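# From stabilizability to stabilization: dimension-free bounds for sets of systems defined by a quadratic matrix inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy input-state data confine an unknown linear system to the solution set of a quadratic matrix inequality (QMI). Suppose that this set is bounded, has nonempty interior, and passes the Hautus test, meaning that all solutions, complex ones included, are stabilizable. We ask by what factor $g$ its squared radius must be reduced before one gain quadratically stabilizes the whole set. We bound $g$ in terms of a signal-to-noise ratio $s$ and a growth factor $a$ of the data, independently of the numbers of states, inputs and samples. For $k$ trajectories and an energy bound on the noise, $g=O(s^{k+1/2}\log^3 s)$ for fixed $a$ and $k$, and no smaller exponent works for every $a$. For general QMI noise models and fixed $a>1$, the worst value of $\log g$ is $(2a^2\log a-a^2+1)s+O(\sqrt s)$. If only the real solutions are known to be stabilizable, polynomial and exponential bounds still hold, with larger exponents that we do not show to be sharp.

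## 1. Introduction

In data-driven control, a gain computed from noisy measurements must stabilize every system that explains them. When these systems are the solutions of a QMI, linear matrix inequalities (LMI's) decide whether a common gain and a common quadratic Lyapunov function exist [1, 3, 4]. Van Waarde, Camlibel, Eising and Trentelman [1, Thm. 5.3] eliminated the gain from this test. Of the two LMI's that remain, one is a lower bound on the Lyapunov matrix, and the other does not contain the input data.

A simpler property can also be tested without the input data: each explaining system is stabilizable, possibly by its own gain. For exact data with a state matrix of full row rank, this already yields a common gain, see [2]. With noise it does not. This paper asks how far apart the two properties are. *If the data certify stabilizability, how much more accurate must they be to deliver a controller?*

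One might expect the answer to deteriorate exponentially with the state dimension, as sample complexity can [7]. It turns out to have a bound that does not involve the dimension. Let $g$ be the required reduction of the squared radius of the set of explaining systems. For bounded sets with nonempty interior that pass the Hautus test, we prove the following.

- For one trajectory with an energy bound and a fixed growth factor $a$, we have $g=O(s^{3/2}\log^3s)$, where $s$ is the signal-to-noise ratio. Each further trajectory raises the exponent by one. No smaller exponents hold for all $a$ (Theorems 5.1 and 5.2).
- For general noise models and fixed $a>1$, the worst $g$ is exponential in $s$, and we determine the exact rate (Theorem 4.1). The worst case is not caused by insisting on a common Lyapunov function.

The proofs read the reduced LMI's of [1] as a corona problem for a matrix pencil. They use the curvature method from that subject [10, 12].

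Section 2 states the problem, and Section 3 develops estimates for pencils. Section 4 treats general noise models and Section 5 energy bounds. Section 6 weakens the hypothesis to real systems and discusses related work. Section 7 concludes.

### 1.1. Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $\ell^2$ norm of a sequence. Put $|v|_Q^2=v^*Qv$ for vectors and $\|v\|_Q^2=\sum_t|v_t|_Q^2$ for sequences. Standard unit vectors are denoted by $\mathbf e_j$.

The open unit disc is $\mathbb D$, its boundary is $\mathbb T$, and $d\sigma$ is area measure. We write $\partial=\partial/\partial\zeta$, so $\partial\bar\partial$ is a quarter of the Laplacian. Define
$$\chi(a)=\int_1^{a^2}\log t\,dt=2a^2\log a-a^2+1 .$$
Positive constants $C,c$ may change from line to line. They depend only on $a$, and on $k$ and $\nu$ where these occur.

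## 2. Motivation

Consider $x(t+1)=A_sx(t)+B_su(t)+w(t)$ with $n$ states and $m$ inputs. We measure $k$ finite trajectories. Their states, inputs and successor states form the columns of $X_-$, $U_-$ and $X_+$. As in [1], the noise samples satisfy $[I\ \ W_-]\,\Phi\,[I\ \ W_-]^\top\ge0$. An *energy bound* is the case $\Phi=\operatorname{diag}(\Phi_{11},-I)$.

A system $(A,B)$ explains the data if and only if
$$[I\ \ A\ \ B]\,N\,[I\ \ A\ \ B]^\top\ge0,\qquad N=\begin{bmatrix}I&X_+\\0&-X_-\\0&-U_-\end{bmatrix}\Phi\begin{bmatrix}I&X_+\\0&-X_-\\0&-U_-\end{bmatrix}^\top .$$
Partition $N$ with $N_{11}$ of size $n\times n$. **We assume throughout that**
$$R:=-N_{22}>0,\qquad Q:=N_{11}+N_{12}R^{-1}N_{21}>0 .$$
The solution set is then bounded and has nonempty interior. Its center is $[\hat A\ \ \hat B]=N_{12}R^{-1}$. Define
$$E=[I\ \ 0]R^{1/2},\qquad D=[\hat A\ \ \hat B]R^{1/2},$$
$$\Sigma_\gamma=\{(A,B)\text{ real}:\ [A\ \ B]R^{1/2}=D+\Delta,\ \ \Delta\Delta^\top\le\gamma Q\}.$$
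Completing the square shows that $\Sigma_1$ is the set of explaining systems. We call $\Sigma_\gamma$ *quadratically stabilizable* if there are $K$ and $P>0$ with $P>(A+BK)P(A+BK)^\top$ on $\Sigma_\gamma$. For $\gamma=1$ this is informativity for quadratic stabilization.

Note that $[A-\lambda I\ \ B]R^{1/2}=D+\Delta-\lambda E$. A given $v^*$ annihilates this matrix for some complex $\Delta$ with $\Delta\Delta^*\le Q$ exactly when $|(D-\lambda E)^*v|\le|v|_Q$. Hence all complex solutions of the QMI are stabilizable if and only if
$$(D-\lambda E)(D-\lambda E)^*>Q\quad\text{for all }\lambda\in\mathbb C\text{ with }|\lambda|\ge1. \tag{H}$$
We call (H) the *Hautus test*. It is a weighted form of a classical criterion [6]. It can be rewritten as $[I\ \ X_+-\lambda X_-]\,\Phi\,[I\ \ X_+-\lambda X_-]^*<0$, so it does not involve $U_-$.

Quadratic stabilization has a similar description, with sequences in place of vectors. Let the *gap* $g\in(0,\infty]$ be the least constant such that
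$$\|v\|_Q^2\le g\,\|r\|^2,\qquad r_t:=E^\top v_t-D^\top v_{t+1}\quad(t\ge0), \tag{2.1}$$
for all square summable sequences $(v_t)_{t\ge0}$ in $\mathbb R^n$. By density, finitely supported sequences suffice.

**Proposition 2.1.** *For $\gamma>0$, the set $\Sigma_\gamma$ is quadratically stabilizable if and only if $\gamma g<1$.*

*Proof.* We use [1, Thm. 5.3(b)], whose proof does not rely on the shift relation between $X_-$ and $X_+$. Apply it with $X_-=E$, $U_-=[0\ \ I]R^{1/2}$, $X_+=D$ and $\Phi=\operatorname{diag}(\gamma Q,-I)$. In terms of $S=P-\gamma Q$, it states that $\Sigma_\gamma$ is quadratically stabilizable if and only if some $S>0$ satisfies
$$|E^\top v-D^\top v'|^2-\gamma|v|_Q^2>|v|_S^2-|v'|_S^2\quad\text{for all }(v,v')\ne0. \tag{2.2}$$
A strict inequality between quadratic forms has a uniform margin. Summing (2.2) along a sequence therefore gives $\gamma g<1$.

Conversely, let $\gamma g<1$. For small $\varepsilon>0$, the form $\|r\|^2-\gamma\|v\|_Q^2-2\varepsilon\|v\|^2$ is nonnegative. Its infimum over sequences with prescribed $v_0$ is $v_0^\top S_0v_0$ for some $S_0\ge0$. Splitting off the first term gives
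$$v^\top S_0v\le|E^\top v-D^\top v'|^2-\gamma|v|_Q^2-2\varepsilon|v|^2+v'^\top S_0v' .$$
Thus $S=S_0+\varepsilon I$ satisfies (2.2). ∎

Inequality (2.1) extends to complex sequences, and geometric sequences show that $g<1$ implies (H). Our question is how large $g$ can be when (H) holds. We measure the data by numbers $s\ge3$ and $a\ge1$ such that
$$EE^\top\le sQ,\qquad DD^\top\le a^2EE^\top. \tag{2.3}$$
For an energy bound, $EE^\top=X_-X_-^\top$ and $DD^\top\le X_+X_+^\top$, while $Q$ is $\Phi_{11}$ minus the Gram matrix of the least squares residual. So $s$ is a signal-to-noise ratio, taken relative to the unspent part of the noise bound, and $a$ is a growth factor.

The parameter $a$ cannot be omitted. The scalar example $E=[\varepsilon\ \ 0]$, $D=[0\ \ 2]$, $Q=1$ satisfies (H) and has $g\ge\varepsilon^{-2}$.

## 3. Estimates for matrix pencils

After a change of state coordinates we may assume $EE^\top=I$. Then $\|D\|\le a$ and $Q\ge I/s$. Put $\delta=s^{-1/2}$. Wherever $F(\zeta)=E-\zeta D$ has full row rank, define
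$$H=FF^*,\qquad \Pi=I-F^*H^{-1}F,\qquad \Omega=\Pi D^\top H^{-1}D\,\Pi .$$
Here $\Pi$ is the orthogonal projector onto $\ker F$, and $\Omega\ge0$ is, up to sign, the curvature of this family of kernels.

Suppose that (H) holds and $|\zeta|\le1$. Then $|F^*v|\ge|\zeta||v|_Q$. Moreover $Q\le H(1)\le(1+a)^2I$ and $|F^*v|\ge(1-a|\zeta|)|v|$, so $(1+a)|F^*v|\ge(1-a|\zeta|)|v|_Q$. Adding $a$ times the first inequality gives
$$I/s\le Q\le(1+2a)^2H,\qquad H\le(1+a)^2I\qquad\text{on }\overline{\mathbb D}. \tag{3.1}$$

### 3.1. Curvature and weights

The first lemma holds for every real pencil, without normalization.

**Lemma 3.1.** *Let $F_1$ be obtained by deleting $k$ rows of $F$, and let $H_1,\Pi_1,\Omega_1$ be the associated matrices. Wherever $F$ has full row rank,*
$$\partial\bar\partial\log\frac{\det H}{\det H_1}+k\|\Omega_1\|\ \ge\ \max\{0,\ \|\Omega\|-\|\Omega_1\|\}.$$

*Proof.* We have $\partial H=-DF^*$, $\bar\partial H=-FD^\top$ and $\partial\bar\partial H=DD^\top$. Hence $\partial\bar\partial\log\det H=\operatorname{tr}\Omega$, and likewise for $H_1$.

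Write $F_1=V^\top F$ with a selection matrix $V$. Since $H^{-1}\ge VH_1^{-1}V^\top$ and $\Pi_1\Pi=\Pi$, we get $\Omega\ge\Pi\Omega_1\Pi$. The projector $\Pi_1-\Pi$ has rank $k$, so $\operatorname{tr}\Omega_1\le\operatorname{tr}\Pi\Omega_1\Pi+k\|\Omega_1\|$. The left side of the claim is therefore at least $\operatorname{tr}(\Omega-\Pi\Omega_1\Pi)\ge\|\Omega-\Pi\Omega_1\Pi\|$. ∎

A *weight* is a real function $\varphi$ on $\overline{\mathbb D}$ with Lipschitz gradient such that $\partial\bar\partial\varphi\ge\|\Omega\|$ almost everywhere. Its *oscillation* is $\max\varphi-\min\varphi$. To construct weights, put
$$\kappa_a(\rho)=\min\Big\{\frac s{\rho^4},\ \frac{(1+a)^2}{(1-a\rho)_+^2}\Big\},\qquad \varphi_a(\zeta)=4\int_0^{|\zeta|}\rho\,\kappa_a(\rho)\log\frac{|\zeta|}\rho\,d\rho .$$
Then $\partial\bar\partial\varphi_a=\kappa_a(|\zeta|)\le(1+a)^4s$. Also, $\kappa_a(\rho)=s/\rho^4$ for $\rho\ge\rho_0:=1/(a+\delta)$.

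**Lemma 3.2.** *At every point of $\overline{\mathbb D}$ where $H\ge|\zeta|^2I/s$, we have $\|\Omega\|\le\kappa_a(|\zeta|)$. The oscillation of $\varphi_a$ is at most $\chi(a)s+C\sqrt s$, and that of $\varphi_1$ is at most $C\log s$.*

*Proof.* From $E\Pi=\zeta D\Pi$ we get $\|D\Pi\|\le1/|\zeta|$, so $\|\Omega\|\le s/|\zeta|^4$. For $a|\zeta|<1$ we also have $H\ge(1-a|\zeta|)^2I$, so $\|\Omega\|\le a^2/(1-a|\zeta|)^2$.

The oscillation of $\varphi_a$ equals $\varphi_a(1)$. The interval $[\rho_0,1]$ contributes $s\chi(a+\delta)$. This is at most $\chi(a)s+C\sqrt s$, and at most $9/2$ if $a=1$. Since $\rho\log(1/\rho)\le1-\rho$, the interval $[0,\rho_0]$ contributes at most
$$4(1+a)^2\int_0^{\rho_0}\frac{1-\rho}{(1-a\rho)^2}\,d\rho .$$
This is at most $4(1+a)^2\sqrt s$, and equals $16\log(1+\sqrt s)$ if $a=1$. ∎

### 3.2. From weights to the gap

Fix a finitely supported real sequence $v$, with $r$ as in (2.1). Define
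$$\xi=D^\top v_0,\qquad \psi(\zeta)=|\Pi(\zeta)\xi|,\qquad h(\zeta)=\sum_tv_t\zeta^t .$$
We use the radial coordinate $\tau=-\log|\zeta|^2$ and write $M(\tau)$ for the mean of $\psi^2$ over the corresponding circle. The mean of $|h|_Q^2$ over each such circle is at most $\|v\|_Q^2$.

**Lemma 3.3.** *Assume (H), and let $\varphi$ be a weight with oscillation at most $\omega$. Then:*

(a) *$\partial\bar\partial\log\psi^2\ge-\|\Omega\|$ wherever $\psi>0$.*

(b) *$M(0)\le\|r\|^2$, and $M(\tau)\le e^{\omega}\|r\|^2$ for all $\tau\ge0$.*

(c) $\displaystyle\|v\|_Q^2\le\|v\|_Q\|r\|+C\int_{\mathbb D}|h|_Q\,\|\Omega\|^{1/2}\,\psi\,d\sigma .$

(d) $g\le Cs\,e^{\omega}$.

*Proof.* (a) Append the constant row $\xi^\top$ to $F$. This multiplies $\det H$ by $\psi^2$. Apply Lemma 3.1 to the enlarged pencil, with $k=1$.

(b) Put $\hat r(\zeta)=\sum_tr_t\zeta^{t+1}$. Comparing coefficients gives
$$\hat r=\xi+F^*\zeta h\quad\text{on }\mathbb T. \tag{3.2}$$
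Thus $\psi=|\Pi\hat r|\le|\hat r|$ on $\mathbb T$, and $M(0)\le\|r\|^2$. By (a), $\log\psi^2+\varphi$ is subharmonic, since the submean inequality is trivial at zeros of $\psi$. Hence $\psi^2e^\varphi$ is subharmonic, and its circle means increase with the radius.

(c) Let $y=H^{-1}F\xi$. Differentiation gives $\partial y=-H^{-1}D\Pi\xi$. By (3.1),
$$|\partial y|_Q\le(1+2a)|H^{1/2}\partial y|\le(1+2a)\|\Omega\|^{1/2}\psi .$$
On $\mathbb T$, (3.2) gives $\zeta h=H^{-1}F\hat r-y$, and $H\ge Q$ gives $|H^{-1}F\hat r|_Q\le|\hat r|$. Multiply the identity by $(\zeta h)^*Q$ and average over $\mathbb T$. The first term is at most $\|v\|_Q\|r\|$ in modulus. Because $\partial h^*=0$, Green's formula shows that the mean of $\bar\zeta h^*Qy$ equals $\pi^{-1}\int_{\mathbb D}h^*Q\,\partial y\,d\sigma$. This proves (c).

(d) Insert (b) and $\|\Omega\|\le(1+a)^4s$ into (c), and apply the Cauchy–Schwarz inequality on each circle. ∎

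## 4. General noise models

We can now determine the worst case over all noise models.

**Theorem 4.1.**

(a) *If (H) and (2.3) hold, then $\log g\le\chi(a)s+C\sqrt s$.*

(b) *Let $a>1$ and let $s$ be sufficiently large. There are a noise-free trajectory of a single-input system and a diagonal $\Phi$ such that (H) and (2.3) hold and $\log g\ge\chi(a)s-C\log s$. In fact, for some $\gamma\le s^Ce^{-\chi(a)s}$, the set $\Sigma_\gamma$ contains two systems that have no common stabilizing gain $K$.*

*Proof.* By Lemma 3.2, $\varphi_a$ is a weight. Statement (a) now follows from Lemma 3.3(d).

For (b), take $n=\lfloor a^2s\rfloor$ and the system
$$x_j(t+1)=\sqrt{j/s}\;x_{j+1}(t)\quad(1\le j\le n),\qquad x_{n+1}:=u .$$
Record $n+1$ steps of its impulse response from rest. The state-input samples are nonzero multiples of $\mathbf e_{n+1},\dots,\mathbf e_1$. So a diagonal $\Phi$ with $\Phi_{11}=I/s$ and suitable $\Phi_{22}<0$ gives $R=I$ and $Q=I/s$. Then $E=[I\ \ 0]$ and $\|D\|^2=n/s$, and (2.3) holds.

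On finitely supported sequences define $J\mathbf e_j=\sqrt{j/s}\,\mathbf e_{j+1}$. Then $J^*J-JJ^*=I/s$. For $v\in\mathbb C^n$ this gives
$$|(D-\lambda E)^*v|^2=|(J-\bar\lambda)v|^2=|(J^*-\lambda)v|^2+|v|^2/s .$$
Since $J^*$ is nilpotent on $\mathbb C^n$, (H) follows.

Put $j_0=\lceil s\rceil$, $\ell=n-j_0+1$ and $\beta=\prod_{j=j_0}^{n-1}\sqrt{j/s}$. Comparison with an integral gives $\log\beta^2\ge\chi(a)s-C$. The systems
$$\big(\hat A\pm(n/\beta)\,\mathbf e_n\mathbf e_{j_0}^\top,\ \hat B\big)$$
belong to $\Sigma_\gamma$ for $\gamma=sn^2/\beta^2$.

For any $K$, both closed-loop matrices vanish outside the superdiagonal and the last row. The only closed walks of length $\ell$ that use the entry $(n,j_0)$ are the $\ell$ rotations of $n\to j_0\to j_0+1\to\dots\to n$. The traces of the $\ell$th powers of the two matrices therefore differ by $2\ell n$. If both matrices were stable, each trace would have modulus less than $n$, a contradiction. Proposition 2.1 now gives $g\ge1/\gamma$. ∎

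**Remark 4.2.** The case $R=I$, $Q=\delta^2I$ is a statement about models. Suppose that $\|[A\ \ B]\|\le a$ and that all complex pairs within distance $\delta\le3^{-1/2}$ of the real pair $(A,B)$ are stabilizable. Then one gain quadratically stabilizes all real pairs within distance $\exp(-\chi(a)/(2\delta^2)-C/\delta)$, in every dimension. For $a>1$ the constant $\chi(a)/2$ is optimal.

## 5. Trajectories with an energy bound

The example above weights its samples very unevenly. Under an energy bound, the overlap between $X_-$ and $X_+$ restricts the pencil. If the columns of $X_f$ are the final states of the $k$ trajectories, then
$$DD^\top\le X_+X_+^\top\le EE^\top+X_fX_f^\top .$$
So $DD^\top-EE^\top$ has at most $k$ positive eigenvalues. This makes the gap polynomial.

### 5.1. The upper bound

**Theorem 5.1.** *Assume (H) and (2.3). Suppose that $DD^\top-EE^\top$ has at most $k$ positive eigenvalues, as is the case for $k$ trajectories with an energy bound. Then*
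$$g\le C\,s^{k+1/2}(\log s)^3,$$
*where $C$ depends only on $a$ and $k$.*

*Proof.* We may assume that there are exactly $k$ positive eigenvalues. After orthogonal transformations of rows and columns, $E=[I\ \ 0]$ and $DD^\top$ is diagonal, with its first $n-k$ entries at most one. The subscripts $1$ and $2$ refer to the first $n-k$ and the last $k$ rows. Empty determinants equal one.

*Step 1: a weight with logarithmic oscillation.* Lemma 3.2 applies to $F_1$ with $a=1$. By Lemma 3.1,
$$\varphi=(k+1)\varphi_1+\log(\det H/\det H_1)$$
is a weight for $F$. The quotient is the determinant of the Schur complement $F_2\Pi_1F_2^*$ of $H_1$ in $H$. By (3.1),
$$(c/s)I\le F_2\Pi_1F_2^*\le CI. \tag{5.1}$$
After adding a constant to $\varphi$, we thus have $0\le\varphi\le\omega:=C\log s$.

*Step 2: circles near $\mathbb T$.* On the annulus $0<\tau<\delta$,
$$\partial\bar\partial(2s\tau^2)=4se^\tau\ge se^{2\tau}\ge\|\Omega\| .$$
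Since $\tau$ is harmonic, Lemma 3.3(a) shows that $\psi^2\exp(2s\tau^2-(\omega+2)\tau/\delta)$ is subharmonic there. Its circle means are convex in $\tau$. By Lemma 3.3(b), they are at most $\|r\|^2$ at both ends. Consequently,
$$M(\tau)\le C\|r\|^2\qquad\text{for }0\le\tau\le\tau_0:=\delta/\log s. \tag{5.2}$$

*Step 3: a majorant of $\psi$.* Let $|\zeta|<1$, and split $\eta\in\mathbb C^{n+m}$ as $(\eta_1,\eta_2)$ with $\eta_1\in\mathbb C^{n-k}$. The equation $F_1\eta=0$ reads $\eta_1=\zeta D_1\eta$. Since $\|D_1\|\le1$, its solutions are $\eta=\Gamma(\zeta)\eta_2$ with $\Gamma$ holomorphic.

The rows of $D$ are orthogonal, so $|D_1\eta|^2+a^{-2}|D_2\eta|^2\le|\eta|^2$. For $\eta=\Gamma\eta_2$ it follows that
$$(1-|\zeta|^2)|\eta|^2\le|\eta_2|^2\le|\eta|^2,\qquad |D_2\eta|\le a|\eta_2| . \tag{5.3}$$
Put $f=F_2\Gamma$. Since $E_2\eta$ is a subvector of $\eta_2$, (5.3) gives $\|f\|\le1+a$. It also gives $\Gamma\Gamma^*\ge\Pi_1$, so $ff^*\ge(c/s)I$ by (5.1).

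Append the row $\xi^\top\Gamma$ to $f$, and let $\Psi$ be the Gram determinant of the resulting $k+1$ rows. By the Cauchy–Binet formula, $\Psi$ is a sum of squared moduli of holomorphic functions, so $\log\Psi$ is subharmonic. Moreover,
$$\Psi=\det(ff^*)\max_{fz=0,\ |z|\le1}|\xi^\top\Gamma z|^2,\qquad \psi^2=\max_{fz=0,\ |\Gamma z|\le1}|\xi^\top\Gamma z|^2 .$$
Together with (5.3), this yields
$$\psi^2\le Cs^k\,\Psi,\qquad \Psi\le\frac{C\psi^2}{1-|\zeta|^2}. \tag{5.4}$$

*Step 4: integration.* We use Uchiyama's argument [14]. Since $\log\Psi$ is subharmonic,
$$\partial\bar\partial(\Psi e^{\varphi/\omega})\ge\Psi\|\Omega\|/\omega .$$
Apply Green's formula on the disc $\tau\ge\tau_0/2$. By (5.2) and (5.4), the mean of $\Psi$ on its boundary is at most $C\|r\|^2/\tau_0$. Hence
$$\int_{\tau\ge\tau_0/2}\Psi\,\|\Omega\|\,(\tau-\tau_0/2)\,d\sigma\le\frac{C\omega}{\tau_0}\|r\|^2 .$$
For $\tau\ge\tau_0$ we have $\tau\le2(\tau-\tau_0/2)$. So (5.4) gives
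$$\int_{\tau\ge\tau_0}\psi^2\|\Omega\|\,\tau\,d\sigma\le Cs^{k+1/2}(\log s)^2\|r\|^2 .$$
On the other hand,
$$\int_{\tau\ge\tau_0}\frac{|h|_Q^2}\tau\,d\sigma\le\pi\|v\|_Q^2\int_{\tau_0}^\infty\frac{e^{-\tau}}\tau\,d\tau\le C\log s\,\|v\|_Q^2 .$$
By the Cauchy–Schwarz inequality, the region $\tau\ge\tau_0$ contributes at most $C(s^{k+1/2}\log^3s)^{1/2}\|v\|_Q\|r\|$ to the integral in Lemma 3.3(c). By (5.2) and $\|\Omega\|\le Cs$, the region $\tau<\tau_0$ contributes at most $C\tau_0\sqrt s\,\|v\|_Q\|r\|\le C\|v\|_Q\|r\|$. The theorem follows. ∎

### 5.2. Optimality of the exponent

The next example has $k$ weak couplings, each responsible for a factor $s$, and a delay line responsible for the factor $\sqrt s$.

**Theorem 5.2.** *For all integers $k\ge1$ and $\nu\ge2$ there are $a\ge1$ and $c>0$ with the following property. For every sufficiently large $s$, there are $k$ noise-free trajectories of a single-input system and an energy bound such that (H) and (2.3) hold and*
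$$g\ge c\,s^{k+1/2-1/\nu}.$$

*Proof.* Constants in this proof depend only on $k$ and $\nu$. Let $L$ be a positive integer and $\theta=1/L$. Consider the system with state $(z,d)\in\mathbb R^{k\nu}\times\mathbb R^L$ given by
$$z_i(t+1)=2z_i(t)+\theta_iz_{i-1}(t),\qquad d_j(t+1)=d_{j-1}(t),\qquad z_0=d_0=u .$$
Here $\theta_i=\theta$ if $i\equiv1\pmod\nu$, and $\theta_i=1$ otherwise. Let $A_z$ be the state matrix of the $z$-part. Note that $\sum_{t\ge0}\|A_z^{-t}\|^2\le C$.

*The data.* The first trajectory has $L+1+\nu$ steps, $d(0)=0$, and a unit impulse at time $0$ as input. Its initial value $z(0)$ is chosen so that $z(L+1)=\mathbf e_1$. For $l=2,\dots,k$, trajectory $l$ starts at $z=\mathbf e_{(l-1)\nu+1}$, $d=0$ and runs for $\nu$ steps with zero input.

In the first $L+1$ samples, $(d,u)$ runs through the standard basis and $\sum|z(t)|^2\le C$. In the other $k\nu$ samples, $(d,u)=0$ and $z$ runs through a basis that does not depend on $L$. The state-input data matrix is therefore block triangular, with bounded norm and bounded inverse. Thus $cI\le R\le CI$, and $DD^\top\le CEE^\top$.

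*The Hautus test.* Let $|\lambda|\ge1$, $\varepsilon=\lambda-2$, and $v=(p,q)\in\mathbb C^{k\nu}\times\mathbb C^L$. Let $\varrho$ be the norm of $[\hat A-\lambda I\ \ \hat B]^\top v$. The entries of this vector are
$$\theta_{i+1}p_{i+1}-\varepsilon p_i,\qquad q_{j+1}-\lambda q_j,\qquad \theta p_1+q_1,$$
with $p_{k\nu+1}=q_{L+1}=0$. A finite Neumann series gives $|q|\le L\varrho$. If $|\varepsilon|\ge1/2$, backward substitution gives $|p|\le C\varrho$.

If $|\varepsilon|<1/2$, then $|\lambda|>3/2$ and $|q|\le2\varrho$. Writing $\alpha_l=p_{(l-1)\nu+1}$, we obtain
$$|\theta\alpha_1|\le3\varrho,\qquad|\theta\alpha_{l+1}-\varepsilon^\nu\alpha_l|\le C\varrho,\qquad|p_{(l-1)\nu+1+j}-\varepsilon^j\alpha_l|\le C\varrho\quad(0\le j<\nu).$$
Use the middle inequality forwards from $\alpha_1$ if $|\varepsilon|^\nu\le\theta$, and backwards from $\alpha_{k+1}=0$ otherwise. In both cases $\max\{\theta,|\varepsilon|^\nu\}\,|\alpha_l|\le C\varrho$.

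For all $|\lambda|\ge1$ we conclude that $|v|\le C\varrho/\theta$ and $|p_{k\nu}|\le C\theta^{-1/\nu}\varrho$. Hence (H) holds for
$$\Phi_{11}=Q=c\,\big(\theta^2I+\theta^{2/\nu}\mathbf e_{k\nu}\mathbf e_{k\nu}^\top\big)$$
with $c$ small. Moreover, (2.3) holds whenever $s\ge CL^2$.

*The gap.* Put $p(t)=(A_z^\top)^{-t}\mathbf e_{k\nu}$. Its first entry is $\theta^{k-1}b_t$, where $b\in\ell^2$ does not depend on $L$. Set $b_t=0$ for $t<0$, and define
$$q_j(t)=-\theta^k\Big(1-\frac{j-1}L\Big)b_{t-j+1},\qquad v_t=(p(t),q(t)).$$
Then $\hat B^\top v_t=0$. The only entries of $v_t-\hat A^\top v_{t+1}$ that can be nonzero are
$$q_j(t)-q_{j+1}(t+1)=-\theta^{k+1}b_{t-j+1},\qquad1\le j\le L .$$
So $\|r\|^2\le C\theta^{2k+1}$, whereas $|v_0|_Q^2\ge c\,\theta^{2/\nu}$. Thus $g\ge cL^{2k+1-2/\nu}$. Taking the largest $L$ with $CL^2\le s$ proves the theorem. ∎

## 6. Real systems and related work

### 6.1. Stabilizability of the real solutions

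The examples above satisfy (H), so all their real explaining systems are stabilizable. We now show that this weaker property is itself enough for dimension-free bounds. We keep the normalization of Section 3.

**Lemma 6.1.** *Assume (2.3), and suppose that every system in $\Sigma_1$ is stabilizable. For $|\lambda|\ge1$, let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $s(D-\lambda E)(D-\lambda E)^*$. Then $\mu_j>1$ for $j\ge2$, and $\mu_1>s/s'$, where $s'=(15as)^2$.*

*Proof.* Let $0\neq v\in\mathbb C^n$ and $y=(D-\lambda E)^\top v$. We claim that
$$|\operatorname{Re}(\alpha y)|\le\delta\,|\operatorname{Re}(\alpha v)|\quad\text{for all }\alpha\in\mathbb C \tag{6.1}$$
is impossible. Otherwise $\operatorname{Re}(\alpha v)\mapsto-\operatorname{Re}(\alpha y)$ extends to a real linear map $\Delta^\top$ of norm at most $\delta$. Then $\Delta\Delta^\top\le Q$ and $v^\top(D+\Delta-\lambda E)=0$, contrary to the hypothesis.

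Suppose $\mu_2\le1$. Then $|y|\le\delta|v|$ on a two-dimensional complex subspace. This subspace contains some $v\ne0$ that solves the quadratic equation $y^\top y=\delta^2v^\top v$. Since $2|\operatorname{Re}(\alpha y)|^2=|\alpha|^2|y|^2+\operatorname{Re}(\alpha^2y^\top y)$, this $v$ satisfies (6.1), a contradiction.

It remains to prove $|y|>\delta^2|v|/(15a)$. This is clear for $|\lambda|>2a$, so let $|\lambda|\le2a$. After multiplying by a complex scalar, $v=v_1+iv_2$ with real orthogonal vectors satisfying $1=|v_1|\ge|v_2|$. The failure of (6.1) gives $|y|>\delta|v_2|$. So $y_1=(D-\lambda E)^\top v_1$ satisfies
$$|\operatorname{Im}\lambda|\le|y_1|\le|y|+3a|v_2|\le4a|y|/\delta .$$
Choose $\lambda'=\pm|\lambda|$ with $|\lambda-\lambda'|\le\sqrt2\,|\operatorname{Im}\lambda|$. The failure of (6.1) for $(\lambda',v_1)$ gives $\delta<(1+\sqrt2)|y_1|\le10a|y|/\delta$. Since $|v|\le\sqrt2$, the claim follows. ∎

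**Theorem 6.2.** *Assume (2.3), and suppose that every system in $\Sigma_1$ is stabilizable. Then*
$$\log g\le3\chi(a)s+C\sqrt s .$$
*For $k$ trajectories with an energy bound, we also have $g\le Cs^{2k+3}(\log s)^3$.*

*Proof.* For real $\lambda$, the derivation of (H) needs only real $v$ and $\Delta$. Hence $Q\le H(1)\le(1+a)^2I$. By Lemma 6.1, (H) holds with $Q$ replaced by $I/s'$. If $g'$ is the corresponding gap, then $g\le(1+a)^2s'g'$. Theorem 5.1, applied with $s'$, proves the second statement.

For the first statement, by Lemma 3.3(d) it suffices to find a weight with oscillation at most $3\chi(a)s+C\sqrt s$. With $\lambda=1/\zeta$, put
$$\Theta=\log\mu_1-\mu_1+1\ \text{ where }\mu_1<1,\qquad\Theta=0\ \text{ elsewhere}.$$
By Lemma 6.1, $\mu_1$ is simple wherever $\mu_1\le1$. So $\Theta$ has a Lipschitz gradient, and $-\log(s'/s)\le\Theta\le0$. We show that $3\varphi_a+\Theta$ is a weight. On the set where $\mu_1\ge1$, we have $\partial\bar\partial\Theta=0$ almost everywhere, and Lemma 3.2 applies.

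Consider a point where $\mu_1<1$. Then $|\lambda|<a+\delta$, so $\kappa_a(|\zeta|)=s|\lambda|^4$. Take a singular value decomposition $\sqrt s(D-\lambda E)=\sum_j\sqrt{\mu_j}\,u_jw_j^*$, and put
$$c_{ij}=s|u_i^*Ew_j|^2,\qquad c_0=s|\Pi E^\top u_1|^2 .$$
Second-order perturbation of a simple eigenvalue gives $|\partial_\lambda\mu_1|^2=\mu_1c_{11}$ and
$$\partial_\lambda\bar\partial_\lambda\mu_1=c_0+\sum_{j\ge1}c_{1j}-\sum_{j\ge2}\frac{\mu_jc_{1j}+\mu_1c_{j1}}{\mu_j-\mu_1}.$$
By the chain rule,
$$\partial_\lambda\bar\partial_\lambda\Theta=(\mu_1^{-1}-1)c_0-c_{11}-\sum_{j\ge2}\frac{1-\mu_1}{\mu_j-\mu_1}(c_{1j}+c_{j1})\ \ge\ (\mu_1^{-1}-1)c_0-2s .$$
Here we used that $\mu_j>1$ for $j\ge2$, and that every row and column sum of $(c_{ij})$ is at most $s$.

Finally, $D\Pi=\lambda E\Pi$ gives $\Omega=s|\lambda|^4\,\Pi E^\top\big(\sum_j\mu_j^{-1}u_ju_j^*\big)E\Pi$. Since $\partial\bar\partial=|\lambda|^4\partial_\lambda\bar\partial_\lambda$, we obtain
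$$\|\Omega\|\le|\lambda|^4\big(s+(\mu_1^{-1}-1)c_0\big)\le\partial\bar\partial(3\varphi_a+\Theta).\qquad∎$$

### 6.2. Comparison with related work

**Data-driven control.** The LMI's of [1, 3, 4] decide informativity for a given data set, and [5] surveys tests for stabilizability and stabilization. Recent work [15] designs experiments for robust stabilization. We know of no earlier bound on the distance between the two properties for noisy data. The bounds for learning to stabilize in [7] are exponential in the controllability index. Ours use different parameters, namely $s$, $a$ and $k$.

**The corona problem.** By the Toeplitz corona theorem [8], $\sqrt g$ is the least $H^\infty$ norm of an analytic right inverse of $Q^{-1/2}F$. The general matrix corona estimate [9] bounds $g$ by a power of $s$ whose exponent grows linearly with $n$. Such growth is unavoidable for general analytic matrices [11], and the chain of weak couplings in Theorem 5.2 follows the idea of those examples.

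Subharmonic majorants of the curvature are an established tool in this subject [10, 12]. In particular, a dimension-free bound of the form $e^{O(s)}$ under (H) can be extracted from the theorem of Treil and Wick [10], and we do not claim that qualitative fact as new. To our knowledge, the exact rate $\chi(a)$, the exponent $k+\frac12$, the matching examples and Theorem 6.2 are new. The quadratic equation used in Lemma 6.1 comes from the theory of real perturbation values [13].

## 7. Conclusions

We have bounded the gap between stabilizability of all explaining systems and informativity for quadratic stabilization, for bounded QMI sets with nonempty interior. Under the Hautus test, and for a fixed growth factor, the gap is polynomial in the signal-to-noise ratio for $k$ trajectories with an energy bound. The best exponent valid for all growth factors is $k+\frac12$ (Theorems 5.1 and 5.2). For general noise models and $a>1$, the worst gap is exponential with rate $\chi(a)$ (Theorem 4.1).

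We have not determined the necessary power of $\log s$ in Theorem 5.1, or the optimal exponents in Theorem 6.2. The case of singular $N_{22}$ or $Q$ also remains open.
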